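# ASYMPTOTICAL WELL BEHAVIOUR FOR CONIC AND SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

Among conic linear programs which are feasible and have a feasible dual, we determine those for which the Lagrangian tends to the optimal value along every sequence, bounded or not, whose Karush–Kuhn–Tucker residual tends to zero. For any closed convex cone in a Banach space, this happens if and only if there is no duality gap and two homogeneous systems admit linear error bounds. Both objective functions then tend to the optimal value as well. For semidefinite programs the two bounds become an explicit condition on kernels, and an alternative holds. Either the Lagrangian is unbounded at arbitrarily small residuals, or at every point of small residual $\rho$ the Lagrangian and both objectives are within $O(\sqrt\rho)$ of the interval between the dual and primal optimal values. The exponent is optimal. In contrast, deciding whether the primal objective alone always tends to the optimal value is coNP-hard, even for strictly feasible semidefinite programs.

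## 1. INTRODUCTION

We consider the pair of conic programs

$$(1)\qquad m=\inf\{\langle c,x\rangle : x\in K,\ Ax=b\},\qquad m_*=\sup\{\langle y,b\rangle : c-A^*y\in K^*\},$$

where $K$ is a closed convex cone in a Banach space and $K^*$ is its dual cone. Both programs are assumed feasible throughout the paper. Primal-dual methods produce points $(x,y,s)$ with $x\in K$ and $s\in K^*$, whose quality is measured by the residual

$$(2)\qquad \rho(x,y,s)=\|b-Ax\|+\|c-A^*y-s\|+\langle s,x\rangle .$$

Such a point offers three estimates of $m$: the two objective values and the Lagrangian $L(x,y)=\langle c,x\rangle+\langle y,b-Ax\rangle$. For which programs does a small residual guarantee that these estimates are nearly right?

Some condition is needed. Minimise $x_{22}$ over the positive semidefinite matrices of order two, with $A=0$ and $b=0$. The matrices

$$x_k=\begin{pmatrix}k^2&k\\ k&1\end{pmatrix},\qquad s_k=\begin{pmatrix}k^{-2}&-k^{-1}\\ -k^{-1}&1\end{pmatrix}$$

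have residuals tending to $0$, yet the three estimates equal $1$ while $m=0$. This is the familiar function $\xi^2/\eta$ in conic form.

The question whether stationary sequences are minimising goes back to Powell [17]; see also Todd [20]. For unconstrained convex functions it was settled by Auslender and Crouzeix [2] and Auslender, Cominetti and Crouzeix [1] (see also [3]). Chou, Ng and Pang [7] studied residuals of differentiable problems with convex constraints. Aussel and Chou [4], whose paper is our starting point, stressed that algorithms require a theory covering infeasible sequences. They obtained a sufficient condition and, under further hypotheses, a necessary one, both in terms of distances to sublevel sets. These combine into a characterisation when all stationary sequences are assumed feasible.

For (1) in finite dimension, compactness gives a positive answer when both programs are strictly feasible, and Hoffman's bound [11] gives one when $K$ is polyhedral. The error bounds of Sturm [19] and Lourenço [13] need no constraint qualification, but their constants depend on a bound on the iterates. Tsuchiya, Lourenço, Muramatsu and Okuno [21] analyse limit values along particular perturbations of a semidefinite program. Pataki [16] characterises "well behaved" semidefinite systems in a different sense, namely dual attainment without gap for every objective. Every strictly feasible system has his property, including the one above. To our knowledge, no necessary and sufficient condition on the data of (1) was available for our question.

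In Section 2 we introduce two homogeneous error bounds and prove a variational principle at a prescribed level. Section 3 contains the characterisation for arbitrary cones in Banach spaces, in terms of the Lagrangian (Theorem 3.3), and its counterpart for inexact augmented Lagrangian methods with bounded multiplier estimates (Theorem 3.4). In Section 4 we obtain the explicit criterion and the square root estimate for semidefinite programs (Theorem 4.2). These results assume no constraint qualification, no existence of solutions and no bound on the iterates. Section 5 shows that the corresponding question for the primal objective alone is coNP-hard.

## 2. HOMOGENEOUS ERROR BOUNDS

Let $X$ and $Y$ be real Banach spaces, $A:X\to Y$ a continuous linear map, $b\in Y$ and $c\in X^*$. We write $d(x,S)$ for the distance to a set $S$ and $\partial$ for the convex subdifferential. The dual cone $K^*$ consists of the $s\in X^*$ which are nonnegative on $K$, and the normal cone at $x\in K$ is

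$$N_K(x)=\{-s : s\in K^*,\ \langle s,x\rangle=0\}.$$

Since both programs are feasible, $-\infty<m_*\le m<+\infty$.

Besides Ekeland's principle [9] and the sum rule for convex subdifferentials, we use the following case of the minimax theorem [10]. Let $U$ be a nonempty convex set and $B$ a closed ball of a dual space. If $h:U\times B\to\mathbb R$ is affine in each variable and weak\* continuous in the second, then $\inf_U\max_B h=\max_B\inf_U h$.

We also need the formula

$$(3)\qquad d(a,K^*)=\sup\{-\langle a,x\rangle : x\in K,\ \|x\|\le1\},\qquad a\in X^*,$$

in which the distance is attained. Indeed, if $\delta$ is the supremum, then $0$ minimises $a+\delta\|\cdot\|$ on $K$, and the sum rule gives $s\in K^*$ with $\|a-s\|\le\delta$. The other inequality is immediate.

Define

$$p(x)=\|Ax\|+|\langle c,x\rangle|\quad(x\in K),\qquad q(y)=d(-A^*y,K^*)+|\langle y,b\rangle|\quad(y\in Y^*),$$

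and let $R=\{x\in K:p(x)=0\}$ and $Q=\{y\in Y^*:q(y)=0\}$. These cones consist of the recession directions along which the primal and the dual objective, respectively, are constant.

**DEFINITION 2.1:** The *primal* and *dual homogeneous error bounds* are the properties

$$(\mathrm H)\qquad \exists\kappa>0:\quad d(x,R)\le\kappa\,p(x)\quad\forall x\in K,$$

$$(\mathrm H_*)\qquad \exists\kappa>0:\quad d(y,Q)\le\kappa\,q(y)\quad\forall y\in Y^*.$$

Note that $(\mathrm H)$ does not involve $b$, and $(\mathrm H_*)$ does not involve $c$.

Ekeland's principle produces almost stationary points near the infimum. When a homogeneous error bound fails, they occur near every level.

**THEOREM 2.2.** *Let $\Gamma$ be a closed convex cone in a Banach space. Let $h:\Gamma\to[0,+\infty)$ be continuous and positively homogeneous, and let $\varphi:\Gamma\to\mathbb R$ be continuous and convex. Suppose that $h$ and $\varphi$ are bounded above on the same subsets of $\Gamma$, and that there is no $\kappa$ with $d(\cdot,h^{-1}(0))\le\kappa h$ on $\Gamma$.*

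*Then for every real $\lambda\ge\inf_\Gamma\varphi$ and every $\varepsilon>0$ there is $\bar z\in\Gamma$ such that*

$$(4)\qquad \lambda\le\varphi(\bar z)\le\lambda+2\varepsilon,\qquad \varphi(\bar z)\le\varphi(z)+\varepsilon\|z-\bar z\|\quad\forall z\in\Gamma .$$

The proof joins the usual passage from slopes to error bounds (see [1, 5]) with the iteration of the open mapping theorem.

PROOF: Suppose that no such $\bar z$ exists. Put $g=\max(\varphi-\lambda-\varepsilon,0)$. The set $S=g^{-1}(0)$ is nonempty. We claim that

$$(5)\qquad d(z,S)\le g(z)/\varepsilon\qquad\forall z\in\Gamma .$$

Assume first that $g(z)\le\varepsilon$. Ekeland's principle gives a point $z'$ which minimises $g+\varepsilon\|\cdot-z'\|$ on $\Gamma$ and satisfies $g(z')+\varepsilon\|z-z'\|\le g(z)$. If $g(z')>0$, then $z'$ is a local, hence global, minimiser of $\varphi+\varepsilon\|\cdot-z'\|$, and so satisfies (4). Therefore $z'\in S$ and (5) holds.

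For arbitrary $z$, choose $t\in(0,1)$ with $tg(z)\le\varepsilon$. For $z_0\in S$, the first case applies to $(1-t)z_0+tz$ and gives

$$d(z,S)\le(1-t)\|z-z_0\|+tg(z)/\varepsilon .$$

Taking the infimum over $z_0$ proves the claim.

Let $M>0$ bound $h$ on $S$. Since $g$ is bounded on $\{h=2M\}$, (5) shows that the points of this set are at bounded distance from $\{h\le M\}$. By homogeneity there is $\kappa$ such that every $z\in\Gamma$ has a companion $z'\in\Gamma$ with

$$h(z')\le h(z)/2,\qquad\|z-z'\|\le\kappa h(z).$$

Iteration gives a Cauchy sequence whose limit lies in $h^{-1}(0)$, at distance at most $2\kappa h(z)$ from $z$. This contradicts the hypothesis. $\square$

## 3. STATIONARY AND MINIMISING SEQUENCES

**DEFINITION 3.1:** A sequence $(x_k,y_k,s_k)_k$ in $K\times Y^*\times K^*$ is *stationary* if its residual (2) tends to $0$. We denote by $\Lambda\subset[-\infty,+\infty]$ the set of limits of $L(x_k,y_k)$ along stationary sequences.

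A diagonal argument shows that $\Lambda$ is closed.

**DEFINITION 3.2:** The pair (1) is *asymptotically well behaved* if $L(x_k,y_k)\to m$ along every stationary sequence.

When $x_k$ is feasible, $L(x_k,y_k)=\langle c,x_k\rangle$, and the requirement is that $(x_k)_k$ be minimising in the usual sense.

For a point $(x,y,s)\in K\times Y^*\times K^*$ we abbreviate

$$P=\langle c,x\rangle,\quad D=\langle y,b\rangle,\quad L=L(x,y),\quad u=b-Ax,\quad w=c-A^*y-s,$$

adding an index along sequences. Then

$$(6)\qquad L=P+\langle y,u\rangle=D+\langle s,x\rangle+\langle w,x\rangle .$$

If $x_0$ and $y_0$ are feasible for the two programs, the inequalities $\langle c-A^*y_0,x\rangle\ge0$ and $\langle s,x_0\rangle\ge0$ give

$$(7)\qquad P\ge\langle y_0,b\rangle-\|y_0\|\,\|u\|,\qquad D\le\langle c,x_0\rangle+\|x_0\|\,\|w\| .$$

In particular, $\liminf P_k\ge m_*$ and $\limsup D_k\le m$ along every stationary sequence.

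**THEOREM 3.3.** *Suppose that both programs in (1) are feasible.*

(i) *If $(\mathrm H)$ and $(\mathrm H_*)$ hold, there are $\gamma,\rho_0>0$ such that*

$$(8)\qquad P-\gamma\rho\le L\le D+\gamma\rho\qquad\text{whenever }\rho\le\rho_0 .$$

*Along any stationary sequence, all cluster values of $(P_k)_k$, $(L_k)_k$ and $(D_k)_k$ in $[-\infty,+\infty]$ then lie in $[m_*,m]$.*

(ii) *One always has $m_*\in\Lambda$. If $(\mathrm H)$ fails, then $[m_*,+\infty]\subset\Lambda$.*

(iii) *If $(\mathrm H_*)$ fails, then $[-\infty,m_*]\subset\Lambda$.*

*Consequently, (1) is asymptotically well behaved if and only if $m_*=m$ and both $(\mathrm H)$ and $(\mathrm H_*)$ hold. In that case both objectives also tend to $m$ along every stationary sequence.*

PROOF: Fix feasible points $x_0$ and $y_0$.

(i) Let $\rho\le1$. For $r\in R$ one has $\langle w,r\rangle=-\langle s,r\rangle\le0$, so $\langle w,x\rangle\le\rho\,d(x,R)$. For $r\in Q$ one has $\langle r,u\rangle=\langle-A^*r,x\rangle\ge0$, so $\langle y,u\rangle\ge-\rho\,d(y,Q)$. Moreover $Ax=b-u$ and $-A^*y-s=w-c$. Hence (6) and the two error bounds give

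$$L-D\le\rho+\kappa\rho\,(\|b\|+1+|P|),\qquad P-L\le\kappa\rho\,(\|c\|+1+|D|).$$

By (7), $P$ is bounded below and $D$ is bounded above, so $|P|+|D|\le P-D+M$ for a constant $M$. Adding the two displayed inequalities, we see that $|P|+|D|$ is bounded as soon as $\kappa\rho\le1/2$. The same inequalities now give (8). The assertion on cluster values follows from (7) and (8).

(ii) For integers $k>\|y_0\|$, consider on $K$ the function

$$\varphi_k(x)=\langle c,x\rangle+k\|b-Ax\|=\max_{\|y\|\le k}L(x,y).$$

By (7),

$$(9)\qquad \varphi_k(x)\ge\langle y_0,b\rangle+(k-\|y_0\|)\,\|b-Ax\| .$$

It follows that $\varphi_k$ and $p$ are bounded above on the same subsets of $K$. The number $\inf_KL(\cdot,y)$ equals $\langle y,b\rangle$ if $y$ is feasible and $-\infty$ otherwise. The minimax theorem therefore gives $\inf_K\varphi_k\le m_*$.

Suppose that $x_k$ minimises $\varphi_k+k^{-1}\|\cdot-x_k\|$ on $K$, and that $\varphi_k(x_k)$ stays bounded above. The sum rule provides $y_k\in Y^*$ and $s_k\in K^*$ with

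$$\langle y_k,u_k\rangle=k\|u_k\|,\qquad\langle s_k,x_k\rangle=0,\qquad\|w_k\|\le1/k .$$

By (9), $u_k\to0$. The sequence is thus stationary, and $P_k\le L_k=\varphi_k(x_k)$.

Ekeland's principle gives such points with $\varphi_k(x_k)\le m_*+1/k$. Since $\liminf P_k\ge m_*$, we obtain $m_*\in\Lambda$. If $(\mathrm H)$ fails, Theorem 2.2 gives such points with $\varphi_k(x_k)\to\lambda$, for any real $\lambda\ge m_*$. As $\Lambda$ is closed, it also contains $+\infty$.

(iii) For $k>\|x_0\|$, put $K_k=\{x\in K:\|x\|\le k\}$ and, using (3),

$$\psi_k(y)=-\langle y,b\rangle+k\,d(c-A^*y,K^*)=\sup_{x\in K_k}\big(-L(x,y)\big).$$

Evaluation at feasible points shows that $\inf\psi_k\le-m_*$. By (7),

$$(10)\qquad \psi_k(y)\ge-\langle c,x_0\rangle+(k-\|x_0\|)\,d(c-A^*y,K^*).$$

Hence $\psi_k$ and $q$ are bounded above on the same subsets of $Y^*$. Let $\lambda\le m_*$ be real. Theorem 2.2 gives points $y_k$ such that $\psi_k(y_k)\to-\lambda$ and $\psi_k\ge\psi_k(y_k)-1/k$ on the closed unit ball centred at $y_k$. The minimax theorem on this ball yields

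$$\sup_{x\in K_k}\big(-L(x,y_k)-\|b-Ax\|\big)\ge\psi_k(y_k)-1/k .$$

So there is $x_k\in K_k$ with $\psi_k(y_k)+L_k+\|u_k\|\le2/k$. Let $s_k$ be a point of $K^*$ nearest to $c-A^*y_k$. By (6),

$$\psi_k(y_k)+L_k=k\|w_k\|+\langle w_k,x_k\rangle+\langle s_k,x_k\rangle\ge\langle s_k,x_k\rangle\ge0 .$$

Thus $u_k\to0$, $\langle s_k,x_k\rangle\to0$ and $L_k\to\lambda$. Finally $w_k\to0$ by (10). Hence $\lambda\in\Lambda$, and $-\infty\in\Lambda$ by closedness. $\square$

Condition $(\mathrm H)$ has an algorithmic meaning of its own. The classical theory of augmented Lagrangians [18] asks for accuracy in the optimal value of each subproblem, which cannot be observed directly. Verifiable substitutes are derived in [8] under a constraint qualification. We now determine when the plain test on subgradients suffices.

Fix a bounded sequence $(\bar y_k)_k$ in $Y^*$ and positive numbers $\sigma_k\to+\infty$ and $\varepsilon_k\to0$. Put

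$$\Phi_k(x)=L(x,\bar y_k)+\sigma_k\|b-Ax\|^2 .$$

A *run* is a sequence $(x_k)_k$ in $K$ such that $d\big(0,\partial\Phi_k(x_k)+N_K(x_k)\big)\le\varepsilon_k$ for every $k$.

**THEOREM 3.4.** *Suppose that both programs in (1) are feasible. If $(\mathrm H)$ holds, every run satisfies*

$$Ax_k\to b,\qquad m_*\le\liminf\langle c,x_k\rangle\le\limsup\langle c,x_k\rangle\le m .$$

*If $(\mathrm H)$ fails, then, however small the tolerances $\varepsilon_k$, some run satisfies $\|Ax_k\|+|\langle c,x_k\rangle|\to+\infty$.*

PROOF: Assume $(\mathrm H)$ and let $x_0$ be feasible. On the set $x_0+R\subset K$, the function $\Phi_k$ equals $\langle c,x_0\rangle$. The subgradient inequality therefore gives

$$\Phi_k(x_k)\le\langle c,x_0\rangle+\varepsilon_k\big(\|x_0\|+\kappa(\|b\|+\|u_k\|+|P_k|)\big).$$

Together with (7), this implies

$$(1-\kappa\varepsilon_k)|P_k|+\sigma_k\|u_k\|^2\le M(1+\|u_k\|)$$

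for a constant $M$. Hence $u_k\to0$ and $(P_k)_k$ is bounded. The first inequality now yields $\limsup P_k\le\langle c,x_0\rangle$ for every feasible $x_0$, and (7) yields $\liminf P_k\ge m_*$.

Assume that $(\mathrm H)$ fails. By (7), $\Phi_k$ and $p$ are bounded above on the same subsets of $K$. Apply Theorem 2.2 with $\varepsilon=\varepsilon_k$ and with $\lambda$ larger than the supremum of $\Phi_k$ on $\{p\le k\}$. By the sum rule, the resulting points form a run, and $p(x_k)>k$. $\square$

## 4. WELL BEHAVIOUR OF SEMIDEFINITE PROGRAMS

From now on, $Y$ is Euclidean and $X$ is the space of real symmetric matrices of order $n$ with a prescribed block diagonal structure, a single block being allowed. We use the trace inner product, and $K=K^*$ is the cone of positive semidefinite members of $X$.

For a subspace $V$ of $X$, let $\mathcal N\subset\mathbb R^n$ be the common kernel of the matrices in $V\cap K$. It is the kernel of any matrix $z$ of maximal rank in $V\cap K$.

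**DEFINITION 4.1:** The subspace $V$ satisfies the *kernel condition* if every $v\in V$ whose quadratic form is nonnegative on $\mathcal N$ satisfies $v\mathcal N=\{0\}$.

This is a form of Pataki's closedness criterion [15, 16]. It holds trivially when $V\cap K=\{0\}$. We apply it to the subspaces

$$V_P=\{x\in X:Ax=0,\ \langle c,x\rangle=0\},\qquad V_D=\{A^*y:\langle y,b\rangle=0\}.$$

**THEOREM 4.2.** *For a feasible semidefinite program with a feasible dual, the following assertions are equivalent.*

(a) *The Lagrangian is bounded along every stationary sequence.*

(b) *The subspaces $V_P$ and $V_D$ satisfy the kernel condition.*

(c) *The cones $K+A^*(Y)+\mathbb Rc$ and $A(K)+\mathbb Rb$ are closed.*

(d) *There are $\gamma,\rho_0>0$ such that, at every point of residual $\rho\le\rho_0$, the numbers $P$, $L$ and $D$ belong to*

$$\big[\,m_*-\gamma\sqrt\rho,\ m+\gamma\sqrt\rho\,\big].$$

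*The pair is asymptotically well behaved if and only if these assertions hold and $m_*=m$.*

We begin with two lemmas. In the first, the equivalence of (ii) and (iii) is due to Pataki [15], and the link with (i) follows the lines of [6, 13, 19]. We include a proof for completeness.

**LEMMA 4.3.** *For a subspace $V$ of $X$, the following assertions are equivalent.*

(i) *There is $\kappa$ such that $d(x,V\cap K)\le\kappa\,\big(d(x,V)+d(x,K)\big)$ for all $x\in X$.*

(ii) *The cone $K+V^\perp$ is closed.*

(iii) *The subspace $V$ satisfies the kernel condition.*

*To obtain (i), it suffices to have such an inequality on $K$, or on $V$.*

PROOF: The last statement follows by projecting onto $K$ or $V$, since distance functions are Lipschitz.

(i) ⇒ (ii). The closure of $K+V^\perp$ is $(V\cap K)^*$. If $a$ belongs to it, then $\langle a,x\rangle+\kappa\|a\|\,d(x,V)\ge0$ on $K$. The sum rule at $0$ gives

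$$(11)\qquad a=s+a',\qquad s\in K,\quad a'\in V^\perp,\quad\|a'\|\le\kappa\|a\| .$$

(ii) ⇒ (iii). Let $\xi\in\mathcal N$ and $\zeta\in\mathbb R^n$. The linear form $x\mapsto\zeta^Tx\xi$ vanishes on $V\cap K$, so it is represented by some $s+a'\in K+V^\perp$. Evaluation at $z$ gives $\langle s,z\rangle=0$, so the range of $s$ lies in $\mathcal N$. If $v\in V$ is nonnegative on $\mathcal N$, then $\zeta^Tv\xi=\langle s,v\rangle\ge0$. As $\zeta$ is arbitrary, $v\xi=0$.

(iii) ⇒ (i). Let $F=\{x\in X:x\mathcal N=\{0\}\}$, and let $T$ be the closed cone of the members of $X$ which are nonnegative on $\mathcal N$. Then $K\subset T=T+F$, and (iii) gives $T\cap(V+F)=F$. Thus $d(\cdot,V+F)$ is positive on the compact unit sphere of $T\cap F^\perp$. It follows that $d(x,F)\le\kappa_1d(x,V)$ on $T$, for some $\kappa_1$.

Let $x\in K$ and $\delta=d(x,V)$. The projection of $x$ onto $F$ is $\pi x\pi\in K$, where $\pi$ is the orthogonal projector onto the range of $z$. On $F$, the seminorms $d(\cdot,V)$ and $d(\cdot,V\cap F)$ have the same kernel and are therefore equivalent. So there is $x'\in V\cap F$ with $\|x'-\pi x\pi\|\le\kappa_2\delta$. Since $z$ is positive definite on its range, $x'+\kappa_3\delta z\in V\cap K$ for a suitable constant $\kappa_3$. This point is within $O(\delta)$ of $x$. $\square$

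The second lemma bounds the size of almost optimal points. Adding a large multiple of a recession matrix is a standard device (see for example [14]). The kernel condition tells us how large the multiple has to be.

**LEMMA 4.4.** *Let $E\subset X$ be an affine subspace with direction $U$, and let $\ell$ be a linear form with finite infimum $\mu$ on $E\cap K$. Suppose that $V=U\cap\ker\ell$ satisfies the kernel condition. Then there is $M$ such that, for every $t\in(0,1]$, some $x_t\in E\cap K$ satisfies*

$$\ell(x_t)\le\mu+Mt,\qquad\|x_t\|\le M/t .$$

PROOF: Let $\hat x$ have maximal rank in $E\cap K$. All members of $E\cap K$ and of $V\cap K$ vanish on $\ker\hat x$.

A minimising sequence stays at bounded distance from $V$, hence from $V\cap K$ by Lemma 4.3. Write its terms as $r_j+e_j$ with $r_j\in V\cap K$ and $(e_j)_j$ bounded, and let $e$ be a cluster point of $(e_j)_j$. Then $e\in E$ and $\ell(e)=\mu$. Moreover, $e$ vanishes on $\ker\hat x$ and is nonnegative on $\mathcal N$.

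For $\tau>0$, the point

$$x_t=(1-t)e+t\hat x+(\tau/t)z$$

belongs to $E$, vanishes on $\ker\hat x$, and has $\ell(x_t)=\mu+t(\ell(\hat x)-\mu)$. Split the range of $\hat x$ into the range of $z$ and its orthogonal complement, which lies in $\mathcal N$. In this splitting the diagonal blocks of $x_t$ are at least $(\alpha\tau/t-\beta)I$ and $\alpha tI$, and the off-diagonal block has norm at most $\beta$. Here $\alpha,\beta>0$ are independent of $t$ and $\tau$. Taking a Schur complement, we get $x_t\in K$ for all $t\in(0,1]$ once $\alpha\tau\ge\beta+\beta^2/\alpha$. $\square$

PROOF OF THEOREM 4.2: The seminorm defining $p$ is equivalent to $d(\cdot,V_P)$. So $(\mathrm H)$ is assertion (i) of Lemma 4.3 for $V_P$.

Since $b\in A(X)$, we have $\ker A^*\subset Q$. Up to constant factors, $d(y,Q)$ is then $d(-A^*y,V_D\cap K)$, and $|\langle y,b\rangle|$ is $d(-A^*y,V_D)$. So $(\mathrm H_*)$ is the inequality of Lemma 4.3(i) for $V_D$, on the subspace $A^*(Y)\supset V_D$. Finally,

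$$K+V_P^\perp=K+A^*(Y)+\mathbb Rc,\qquad K+V_D^\perp=A^{-1}\big(A(K)+\mathbb Rb\big).$$

By Lemma 4.3, each of (b) and (c) is equivalent to the conjunction of $(\mathrm H)$ and $(\mathrm H_*)$. By Theorem 3.3, so is (a). Clearly (d) implies (a).

Assume (b). Apply Lemma 4.4 first to the primal program. Apply it next to $E=c+A^*(Y)$ and $\ell=\langle\cdot,x_0\rangle$, where $Ax_0=b$; here $V=V_D$ and $\ell(c-A^*y)=\langle c,x_0\rangle-\langle y,b\rangle$. After enlarging $M$, we obtain feasible points $x_t$ and $y_t$ of norm at most $M/t$ with

$$\langle c,x_t\rangle\le m+Mt,\qquad\langle y_t,b\rangle\ge m_*-Mt .$$

Inserting them in (7) gives

$$P\ge m_*-M(t+\rho/t),\qquad D\le m+M(t+\rho/t).$$

For $0<\rho\le1$ take $t=\sqrt\rho$, and for $\rho=0$ let $t\to0$. Together with (8), this proves (d). The final assertion follows from Theorem 3.3. $\square$

REMARK 4.4.1. (i) The exponent $1/2$ is optimal. Minimise $x_{11}$ subject to $x_{12}=1$, in order two. Then (b) holds and $m=m_*=0$. For $t>0$, the point

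$$x=\begin{pmatrix}t&1\\1&1/t\end{pmatrix},\qquad y=2t,\qquad s=\begin{pmatrix}1&-t\\-t&t^2\end{pmatrix}$$

has $\rho=t^2$ and $P=t$. When both optimal values are attained, (7) and (8) allow $\rho$ in place of $\sqrt\rho$ in (d).

(ii) Assertion (b) does not exclude a gap. With blocks of orders one and two, minimise $x_{11}$ subject to $x_{22}=0$ and $x_{11}+2x_{23}=1$. Each of $V_P$ and $V_D$ is spanned by a semidefinite matrix, so (b) holds. However, $m=1$ and $m_*=0$.

When one of the programs is strictly feasible, there is no gap, and the alternative can be stated without the Lagrangian.

**COROLLARY 4.5.** *Suppose that both semidefinite programs are feasible and that one of them is strictly feasible. If (b) holds, both objective values equal $m+O(\sqrt\rho)$, uniformly as $\rho\to0$. Otherwise there is a stationary sequence with $\langle c,x_k\rangle-\langle y_k,b\rangle\to+\infty$.*

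PROOF: Only the second assertion remains to be proved. By Theorem 4.2 there is a stationary sequence with $|L_k|\to\infty$. If $P_k-D_k$ does not tend to $+\infty$, then by (7) we may assume that $(P_k)_k$ and $(D_k)_k$ are bounded.

If $x_0$ is feasible and positive definite, then $\langle s_k,x_0\rangle=\langle c-w_k,x_0\rangle-D_k$ is bounded. Hence $s_k$ and $A^*y_k$ are bounded. Since $u_k\in A(X)$, we get $L_k-P_k\to0$.

If $c-A^*y_0$ is positive definite, then $\langle c-A^*y_0,x_k\rangle=P_k-\langle y_0,Ax_k\rangle$ is bounded. Hence $x_k$ is bounded and $L_k-D_k\to0$. Both cases contradict $|L_k|\to\infty$. $\square$

We can also identify the constraint maps for which no choice of data causes trouble.

**COROLLARY 4.6.** *For a fixed map $A$, the assertions (a)–(d) hold for all $b\in A(K)$ and all $c\in K+A^*(Y)$ if and only if these two cones are polyhedral.*

PROOF: Polyhedrality implies (c). Conversely, assume (c) for all such data. The choice $b=0$ shows that $A(K)$ is closed.

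Let $b\in A(K)\setminus\{0\}$. For $g\in A(K)$, let $a$ be the least norm solution of $Aa=2(g-b)$. Then $a\in K+V_D^\perp$, and (11) gives $2(g-b)=As+\tau b$ with $s\in K$ and $\tau=O(\|g-b\|)$. Hence $2g-b\in A(K)$ when $g$ is close to $b$.

Consider the pointed cone obtained by intersecting $A(K)$ with the orthogonal complement of its lineality space. If it had infinitely many extreme rays, distinct unit generators $g_j$ would converge to some $b$ in this cone. For large $j$, the relation $g_j=\frac12b+\frac12(2g_j-b)$ would force $g_j=b$, which is impossible. So $A(K)$ is polyhedral.

The same argument, with the orthogonal projector onto $\ker A$ in place of $A$, applies to $K+A^*(Y)$. $\square$

Two standard relaxations illustrate the criterion. In both, the dual is strictly feasible, so $V_P\cap K=\{0\}$ and only $V_D$ has to be examined.

EXAMPLE 4.7. Let $n\ge3$ and $e=(1,\dots,1)^T$. The bisection relaxation has the constraints $\operatorname{diag}x=e$ and $e^Txe=0$, and is not strictly feasible. Here

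$$V_D=\{\operatorname{Diag}(\eta)+\tau ee^T: e^T\eta=0\}.$$

Its members are orthogonal to the feasible matrix $(nI-ee^T)/(n-1)$, whose range is $e^\perp$. So if the quadratic form of a member is nonnegative on $e^\perp$, it vanishes there. This gives $\eta_i+\eta_j=0$ for $i\ne j$, that is, $\eta=0$. Thus $\mathcal N=e^\perp$, the kernel condition holds, and the relaxation is asymptotically well behaved for every cost.

If the last constraint is written $xe=0$, then $\mathcal N$ is unchanged, but $V_D$ contains all the matrices $e\zeta^T+\zeta e^T$. The kernel condition then fails, although the feasible set is the same.

EXAMPLE 4.8. Let $f$ be a polynomial of degree $2d\ge2$ such that $f-\lambda$ is a sum of squares for some real $\lambda$. Let $v$ be the vector of monomials of degree at most $d$, with $v_0=1$. The best $\lambda$ is found by minimising $x_{00}$ over the $x\in K$ for which $v^Txv-f$ is constant. *This program is asymptotically well behaved if and only if the leading form of $f$ is interior to the cone of sums of squares of forms of degree $d$.*

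Indeed, $V_D$ consists of the matrices $\ell(vv^T)$, where $\ell$ is a linear functional with $\ell(1)=\ell(f)=0$. If such a matrix is positive semidefinite, induction on the degree shows that its kernel contains all polynomials of degree less than $d$. Then $\ell$ vanishes in degrees less than $2d$. By separation, $V_D\cap K=\{0\}$ exactly when the leading form is interior.

Otherwise, let $\ell\neq0$ give maximal rank. For each variable $\xi_i$ put $\ell_i(g)=\ell(\xi_i\,g_{2d-1})$, where $g_{2d-1}$ is the homogeneous part of degree $2d-1$. Then $\ell_i(gh)=0$ for $g,h\in\mathcal N$. Since $\ell(f-\lambda)=0$, the polynomial $f-\lambda$ is a sum of squares of members of $\mathcal N$. Hence $\ell_i(vv^T)\in V_D$. Factor a monomial on which $\ell$ does not vanish as $\xi_igh$, with $\deg g=d-1$ and $\deg h=d$. Then $g\in\mathcal N$ and $\ell_i(gh)\ne0$, so the kernel condition fails.

## 5. THE PRIMAL OBJECTIVE ALONE

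Asymptotical well behaviour implies that $\langle c,x_k\rangle\to m$ along every stationary sequence. One may ask for an exact criterion for this weaker property. We show that recognising it is hard.

**THEOREM 5.1.** *From finitely many rational quadratic forms on $\mathbb R^\nu$, $\nu\ge2$, one can construct in polynomial time a strictly feasible block diagonal semidefinite program, with $m=m_*=0$ and both values attained, which has the following properties.*

(i) *If the forms have no common zero other than $0$, then $\langle c,x_k\rangle\to0$ along every stationary sequence.*

(ii) *Otherwise there is a stationary sequence with $Ax_k=b$, $\langle s_k,x_k\rangle=0$ and $\langle c,x_k\rangle=1$.*

*In particular, it is coNP-hard to decide whether the primal objective tends to the optimal value along every stationary sequence.*

Under strict feasibility, the normal cone to the feasible set at $x$ is $A^*(Y)+N_K(x)$. So the hardness also applies to the question whether the objective tends to $m$ along every feasible sequence which is stationary in the sense of [4].

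PROOF: Let $g_l$ be the associated symmetric bilinear forms. For $\zeta\in\mathbb R^\nu$ define a matrix $M(\zeta)$ by

$$M(\zeta)\xi=\big((\zeta_i\xi_j-\zeta_j\xi_i)_{i<j},\ (g_l(\zeta,\xi))_l\big).$$

For $\zeta\ne0$ this matrix is nonzero, and it fails to be injective exactly when $\zeta$ is a common zero. Let $\mathcal M$ be the space of the matrices $\operatorname{diag}(M(\zeta),M(\zeta))$. Let $G_1,\dots,G_r$ be a rational basis of its orthogonal complement among all matrices of the same size, and put $G(\eta)=\sum\eta_iG_i$.

The program is to minimise $\sum_i(t_i^++t_i^-)$ subject to

$$\begin{pmatrix}B&W\\W^T&Z\end{pmatrix}\succeq0,\qquad t_i^\pm\ge0,\qquad B=I,\qquad t_i^+-t_i^--\langle G_i,W\rangle=0 .$$

It is strictly feasible. The value $0$ is attained with $W=0$, and by the dual point $y=0$.

Let $\eta$ be the multiplier of the last constraints, and write the blocks of $s$ as $\begin{pmatrix}*&H\\H^T&\Theta\end{pmatrix}$ and $\sigma_i^\pm$. We omit the index $k$. For a suitable choice of the multiplier of $B=I$, the dual residual tends to $0$ if and only if

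$$(12)\qquad \Theta\to0,\qquad 2H-G(\eta)\to0,\qquad\sigma_i^\pm-(1\mp\eta_i)\to0 .$$

(i) It suffices to show that every stationary sequence has a subsequence along which $P\to0$. Since $\sigma_i^\pm\ge0$, we may assume that $\eta\to\bar\eta$. Each block contributes a nonnegative amount to $\langle s,x\rangle\le\rho$. The scalar blocks therefore give

$$(1-o(1))P\le\langle G(\eta),W\rangle+o(1).$$

If the large block of $x$ remains positive semidefinite when $W$ is replaced by $W'$, then

$$(13)\qquad 2\langle H,W-W'\rangle\le\rho .$$

The choice $W'=0$ and (12) show that $P=o(1+\|W\|)$. We are done if $W$ has a bounded subsequence.

Otherwise, assume that $\|W\|\to\infty$ and $W/\|W\|\to W_0$. Since $|\langle G_i,W\rangle|\le P+o(1)$, the nonzero matrix $W_0$ belongs to $\mathcal M$ and is therefore injective. As $B\to I$, there is $\delta>0$ such that eventually

$$\|B^{-1/2}W\xi\|\ge\delta\|W\|\,\|\xi\|\qquad\forall\xi .$$

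Let $\|\Delta\|\le\delta/2$ and $W'=W-W/\|W\|-\Delta$. Then eventually $\|B^{-1/2}W'\xi\|\le\|B^{-1/2}W\xi\|$ for all $\xi$. By the Schur complement criterion, (13) applies, and in the limit

$$\langle G(\bar\eta),W_0+\Delta\rangle\le0 .$$

Since $G(\bar\eta)\perp W_0$ and $\Delta$ ranges over a ball, $\bar\eta=0$. Hence $\sigma_i^\pm\to1$, and $\langle s,x\rangle\to0$ gives $P\to0$.

(ii) Let $\zeta\ne0$ be a common zero and $W_0=\operatorname{diag}(M(\zeta),M(\zeta))$. Choose $\alpha=(\xi,0)$ with $M(\zeta)\xi\ne0$, and $\beta=(0,\zeta)$. Then $W_0\beta=0$. The nonzero matrix $W_0\alpha\beta^T$ has zero diagonal blocks, so it equals $G(\eta)$ for some $\eta\ne0$. After rescaling $\beta$ and renumbering, we may assume that $\eta_1=1=\max_i|\eta_i|$.

Choose $W_1$ with $\langle G_1,W_1\rangle=1$ and $\langle G_i,W_1\rangle=0$ for $i>1$. Define $x_k$ by

$$B=I,\qquad W=k^3W_0+W_1,\qquad Z=W^TW,\qquad t_1^+=1,$$

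the other scalar variables being zero. This point is feasible and has objective value $1$.

Put $\omega=\beta/k-\alpha/(2k^2)$ and $\theta=(-W\omega,\omega)$. Let $s_k$ have the blocks $\theta\theta^T$ and $\sigma_i^\pm=1\mp\eta_i$. Then $s_k\in K$ and $\langle s_k,x_k\rangle=0$. Since $W\omega=-\frac k2W_0\alpha+O(1/k)$, we have

$$2H=-2W\omega\omega^T\to W_0\alpha\beta^T=G(\eta),\qquad\Theta=\omega\omega^T\to0 .$$

So (12) holds and the sequence is stationary.

Finally, given integers $a_1,\dots,a_\nu$, the forms $\zeta_i^2-\zeta_1^2$ and $(\sum a_i\zeta_i)^2$ have a nonzero common zero exactly when the $a_i$ can be split into two groups with equal sums. This problem is NP-complete [12]. $\square$

The hardness concerns the primal objective taken alone. For the three estimates together, Theorems 3.3 and 4.2 give the following characterisation.

*For a feasible semidefinite program with a feasible dual, the two objectives and the Lagrangian tend to the optimal value along every stationary sequence if and only if there is no duality gap and the cones $A(K)+\mathbb Rb$ and $K+A^*(Y)+\mathbb Rc$ are closed. Their errors are then $O(\sqrt\rho)$.*
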